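# Linear Processes Beyond ARMA: A Sharp Gap in Compressibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ARMA filter preserves the block information dimension (BID) of its i.i.d. excitation. We determine how far this extends to other linear filters, for any non-constant excitation with a finite moment of some positive order. Let $d_\infty$ be the limit, as $k\to\infty$, of the Rényi information dimension of a sum of $k$ excitation samples; lower and upper dimensions are treated separately when they differ. Every non-ARMA filter gives a BID of at least $d_\infty$, and an infinite product of two-tap filters attains this bound. The possible values of the lower BID are exactly the lower dimension of the excitation and the points of $[\underline d_\infty,1]$. For discrete-continuous excitation, $d_\infty=1$, and $n-1$ linear measurements recover $n$ samples of a non-ARMA process with probability zero. For stationary fractionally integrated Bernoulli–Gaussian noise with activity probability $\alpha$, we also find the precision at which linear compression breaks down. Accuracy $e^{-cn}$ is achievable at a rate below one if $c<c_*$, and requires all $n$ measurements if $c>c_*$, where $\tanh\frac{c_*}{2}\tanh\frac{c_*}{2(1-\alpha)}=1-\alpha$.

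**Index Terms.** Linear processes, ARMA processes, analog compression, Rényi information dimension.

Many signal models pass an i.i.d. excitation through a linear filter. Charusaie, Amini and Rini [1] proved that if the filter is auto-regressive moving-average (ARMA), then the BID of the output equals the Rényi information dimension (RID) of the excitation. For discrete-continuous excitation with finitely many atoms, they obtained the same value for the almost lossless compression rates.

These values do not depend on the order of the filter, and ARMA filters approximate every summable filter. One might therefore expect the same values for general linear processes. We show that instead the dimension jumps as soon as the filter leaves the ARMA class, unless the excitation has a special additive structure. We find the smallest possible jump.

### Relevant Literature

The RID was defined in [3] and linked to analog compression in [4]. The BID and the information dimension rate (IDR) come from [5] and [6]. Moving-average processes are treated in [2] and ARMA processes in [1, Thms. 5 and 8], which is the closest work to ours. Band-limited Gaussian processes separate the IDR from the BID [6], but their BID still equals the RID of their excitation. A recent converse for compressed sensing in terms of the BID [7] assumes $\psi^*$-mixing, which we do not.

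The dimension of a sum of $k$ independent copies tends to one for many fractal laws [10]. Restrictions on digits can prevent such growth; see [11] for sumsets. Our lower bound uses the Kaimanovich–Vershik inequality [8], whose use in dimension theory we take from [9]. We also use entropy estimates for sums and dilates [12]–[14] and the averaged entropy of [15]. The finite-precision analysis draws on constrained equilibrium measures [16], which were applied to rational functions on discrete sets in [17].

### Contributions

First, we bound the dimension of every block of every non-ARMA linear process from below, and derive converses that hold at each block length. The discrete-continuous case adapts the repeated Hankel blocks of [1, Lemmas 4 and 5]. General excitations need a different, entropic argument.

Second, we construct filters that meet the bound for every excitation, and filters that realize every larger lower BID. As a result, the BID formula of [1] holds for some non-ARMA filter exactly when adding two excitation samples does not raise the RID.

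Third, for the standard long-memory model, we find the exact exponential precision at which incompressibility sets in.

### Notations

- *Random variables:* $X^n=(X_1,\dots,X_n)$, and $[Y]_m=\lfloor mY\rfloor/m$ coordinatewise. Entropy, differential entropy and mutual information are $\mathsf H$, $\mathsf h$ and $\mathsf I$, in bits.
- *Other notations:* $[n]=\{1,\dots,n\}$ and $\bar\alpha=1-\alpha$. In Appendices A–C, $O(1)$ is bounded in the resolution $s$, but may depend on the other fixed parameters.

## I. Singularity Beyond ARMA Processes

Three examples illustrate the results.

**Affine singularity.** Let the excitation be zero or standard Gaussian with equal probability. Each Taylor polynomial of $\exp(z^{-1})$ is a moving-average filter and gives BID $1/2$. The filter $\exp(z^{-1})$ itself gives BID $1$. The remote past now acts on a block in all $n$ directions, and this removes every affine singularity.

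**Self-similar singularity.** Let the excitation have the middle-thirds Cantor law. ARMA filters give BID $\log 2/\log 3$. Here $d_\infty=1$ by [10], so all other filters give BID $1$.

**Persistent singularity.** Let the binary digits of the excitation alternate between increasingly long runs of fair bits and equally long runs of zeros. Adding copies affects the zeros only through carries, so each finite sum has RID $1/2$. For this excitation, some non-ARMA processes are compressible at rate $1/2$ (Proposition 1).

## II. Preliminaries

### A. Linear Processes

Throughout, $\{\xi_t\}_{t\in\mathbb Z}$ are i.i.d. copies of a non-constant real variable $\xi$ with
$$\mathbb E|\xi|^\gamma<\infty\quad\text{for some }\gamma\in(0,1].$$

**Definition 1.** A nonzero real sequence $h=(h_k)_{k\in\mathbb Z}$ is an *admissible filter* if
$$X_t=\sum_k h_k\xi_{t-k}$$
converges almost surely at both ends and $\mathsf H([X_0]_1)<\infty$. It is *causal* if $h_k=0$ for $k<0$. It is *ARMA* if $a*h$ is finitely supported for some finitely supported $a\ne0$.

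The condition $\sum|h_k|^\gamma<\infty$ implies admissibility. So does $h\in\ell^2$, if $\xi$ is centered with finite variance. A causal filter is ARMA exactly when $H(z)=\sum h_kz^{-k}$ is rational.

### B. Compressibility Measures

The lower and upper RIDs $\underline d(Y)$ and $\overline d(Y)$ are the lower and upper limits of $\mathsf H([Y]_m)/\log m$ as $m\to\infty$. It suffices to take $m=2^s$. We set
$$\underline d_B=\liminf_n\frac{\underline d(X^n)}n,\qquad \overline d_B=\lim_n\frac{\overline d(X^n)}n,\qquad \overline d_I=\limsup_m\lim_n\frac{\mathsf H([X^n]_m)}{n\log m}.$$
Bars are dropped when the lower and upper values agree.

A *scheme with $\ell$ measurements* consists of a Borel encoder $f:\mathbb R^n\to\mathbb R^\ell$ and a Borel decoder $g:\mathbb R^\ell\to\mathbb R^n$. It *succeeds* if $g(f(X^n))=X^n$. For $\epsilon\in(0,1)$, the least asymptotic ratio $\ell/n$ compatible with success probability at least $1-\epsilon$ is denoted by $R^*(\epsilon)$ for linear encoders and by $R(\epsilon)$ for Lipschitz decoders [4].

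**Definition 2.** Let $S_k=\xi_1+\dots+\xi_k$. The lower and upper *saturation dimensions* of $\xi$ are the nondecreasing limits
$$\underline d_\infty=\lim_k\underline d(S_k),\qquad \overline d_\infty=\lim_k\overline d(S_k).$$

### C. Entropy at a Given Resolution

For $Y\in\mathbb R^n$ with $\mathsf H([Y]_1)<\infty$, put
$$\mathcal H_s(Y)=\mathsf h(2^sY+U),$$
where $U$ is independent and uniform on $[0,1)^n$. This is the entropy of $Y$ on a grid of mesh $2^{-s}$, averaged over translations of the grid. We use the following standard properties.

**(E1)** $|\mathcal H_s(Y)-\mathsf H([Y]_{2^s})|\le n$ and $0\le\mathcal H_s(Y)\le ns+O(1)$. Also, $\mathcal H_s(Y,Z)\le\mathcal H_s(Y)+\mathcal H_s(Z)$, with equality under independence.

**(E2)** $\mathcal H_s(AY)\le\mathcal H_s(Y)+C$, where $C$ depends only on the size of the matrix $A$ and a bound on its norm. In particular, $\mathcal H_s(Y+Z)\le\mathcal H_s(Y)+\mathcal H_s(Z)+C_n$.

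**(E3)** If $Z$ is scalar and $\mathbb E|2^sZ|^\gamma\le M$, then $\mathcal H_s(Z)\le C(M,\gamma)$.

**(E4)** For independent $Y,Z,W$,
$$0\le\mathcal H_s(Y+Z+W)-\mathcal H_s(Y+W)\le\mathcal H_s(Y+Z)-\mathcal H_s(Y).$$

Property (E3) follows by comparison with weights proportional to $(1+|i|)^{-2}$. Property (E4) is the Kaimanovich–Vershik inequality. Its right side equals $\mathsf I(Z;2^s(Y+Z)+U)$, so it follows from data processing. It also holds for the Shannon entropy of discrete variables.

## III. Main Results

The results answer three questions.

- How compressible can a non-ARMA linear process be? (Theorem 1.)
- Which dimensions actually occur? (Theorems 2 and 3.)
- At what precision does incompressibility appear? (Theorem 4.)

### A. A lower bound for non-ARMA processes

**Theorem 1.** *Let $h$ be admissible and not ARMA, and let $n\ge1$.*

*(a) We have $\underline d(X^n)\ge n\underline d_\infty$ and $\overline d(X^n)\ge n\overline d_\infty$.*

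*(b) A scheme with a Lipschitz decoder and $\ell<n\overline d_\infty$ measurements succeeds with probability zero. Hence $R(\epsilon)\ge\overline d_\infty$.*

*(c) If the law of $\xi$ has a nonzero absolutely continuous part, then $d_\infty=1$ and $X^n$ has a density. A scheme with a linear encoder and $\ell<n$ then succeeds with probability zero, and $d_B=R^*(\epsilon)=R(\epsilon)=1$.*

The proof is in Appendix A. Its idea is that $X^n$ contains infinitely many independent summands, each an invertible image of $n$ excitation samples. At each resolution, one of them adds almost no entropy. By (E4), adding $k$ copies of that summand still costs little, although these copies alone have the dimension of $n$ copies of $S_k$.

### B. Sharpness and the range of the BID

**Theorem 2.** *If the positive integers $s_1<s_2<\cdots$ grow fast enough, depending on the law of $\xi$, then*
$$H(z)=\prod_{j\ge1}\bigl(1+2^{-s_j}z^{-1}\bigr)\tag{1}$$
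*is admissible, causal and not ARMA, and it gives $\underline d_B=\underline d_\infty$ and $\overline d_B=\overline d_\infty$.*

The proof is in Appendix B. At any resolution, only one factor of (1) needs attention. The later factors are invisible. The earlier ones have fixed rational coefficients, so they cannot raise the dimension above saturation. The remaining factor only lengthens the block from $n$ to $n+1$.

**Theorem 3.** *As $h$ ranges over the admissible filters, the set of values of $\underline d_B$ is exactly*
$$\{\underline d(\xi)\}\cup[\underline d_\infty,1].$$
*ARMA filters give $\underline d(\xi)$. Each point of the interval is attained by a causal non-ARMA filter.*

*Proof:* See Appendix C.

This yields the exact limit of the BID formula in [1, Thm. 5].

**Corollary 1.** *Suppose that $d(\xi)$ exists. Some admissible non-ARMA filter has $d_B=d(\xi)$ if and only if $\overline d(\xi_1+\xi_2)=d(\xi)$. If this condition fails, every non-ARMA filter with $\sum|h_k|^\gamma<\infty$ has $\overline d_I\le d(\xi)<\overline d_B$.*

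The gap can have any endpoints in $(0,1]$, and the bound on Lipschitz decoding is attained for each choice.

**Proposition 1.** *For all $0<d_0\le D\le1$ there is a bounded excitation with $d(\xi)=d_0$ and $d_\infty=D$, and a filter of the form (1), such that $d_B=R(\epsilon)=D$ for all $\epsilon\in(0,1)$.*

Both statements are proved in Appendix B.

### C. Incompressibility at finite precision

Theorem 1 concerns exact recovery. We now allow a small error, for fractionally integrated noise [19].

**Theorem 4.** *Let $H(z)=(1-z^{-1})^{-\kappa}$ with $0<|\kappa|<1/2$. Let $\xi_t=\nu_tG_t$, with independent $\nu_t\sim\mathrm{Bern}(\alpha)$ and $G_t\sim\mathcal N(0,1)$, where $0<\alpha<1$. Let $c_*$ be the unique positive solution of*
$$\tanh\frac{c_*}2\,\tanh\frac{c_*}{2\bar\alpha}=\bar\alpha.\tag{2}$$
*For schemes $(f_n,g_n)$ with linear encoders, put*
$$P_n=\Pr\bigl(\|g_n(f_n(X^n))-X^n\|_2\le e^{-cn}\bigr).$$

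*(a) If $0<c<c_*$, there are $R<1$ and schemes with at most $Rn$ measurements such that $P_n\to1$.*

*(b) If $c>c_*$, then $P_n\to0$ for all schemes with at most $n-1$ measurements.*

*Proof:* See Appendix D.

The threshold does not depend on $\kappa$. For $\alpha=1/2$, the critical accuracy is $(2+\sqrt3)^{-n}$.

## IV. Conclusion

The dimension of one excitation sample governs ARMA processes. The best possible dimension of any other linear process is that of a long sum of samples. For discrete-continuous excitation, lossless compression with a linear encoder or a Lipschitz decoder therefore ends exactly at the ARMA class. We have not determined which intermediate values in Theorem 3 occur with $\underline d_B=\overline d_B$, or what happens at $c=c_*$ in Theorem 4.

## Appendix A: Proof of Theorem 1

Write $X^n=\sum_kv_k\xi_k$, where $v_k=(h_{1-k},\dots,h_{n-k})^{\mathsf T}$. For a finite set $F\subset\mathbb Z$, let
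$$T_F=X^n-\sum_{k\in F}v_k\xi_k.$$
We (i) extract independent summands from $T_F$, (ii) prove (a) for every $T_F$, and deduce (iii) part (b) and (iv) part (c).

• **Step (i).** The vectors $v_k$ span $\mathbb R^n$ even after finitely many are removed. Otherwise, some $a\ne0$ would satisfy $\sum_ia_ih_{i-k}=0$ for all but finitely many $k$, and $h$ would be ARMA.

We can therefore choose disjoint sets $K_1,K_2,\dots\subset\mathbb Z\setminus F$ of size $n$ such that each matrix $B_j=[v_k]_{k\in K_j}$ is invertible. The vectors $Z_j=B_j\xi_{K_j}$ are independent.

• **Step (ii).** Fix $k$ and $J$. Put $Y_j=Z_1+\dots+Z_j$ and $Y_0=0$. Since $T_F-Y_j$ is independent of $Y_j$, we have $\mathcal H_s(Y_j)\le\mathcal H_s(T_F)$.

The increments $\Delta_j=\mathcal H_s(Y_j)-\mathcal H_s(Y_{j-1})$, $j\le J$, sum to at most $ns+O(1)$. Thus some $j=j(s)\le J$ has $\Delta_j\le ns/J+O(1)$.

Let $Z$ be a sum of $k$ fresh independent copies of $Z_j$. It is the image under $B_j$ of $n$ independent copies of $S_k$. By (E1), (E2) and $k$ applications of (E4),
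$$n\mathcal H_s(S_k)-O(1)\le\mathcal H_s(Z)\le\mathcal H_s(Y_{j-1}+Z)\le\mathcal H_s(Y_{j-1})+k\Delta_j.$$
The constant is uniform because only $J$ matrices occur. Hence
$$\mathcal H_s(T_F)\ge n\mathcal H_s(S_k)-kns/J-O(1).$$
Divide by $s$, and let $s$, then $J$, then $k$ tend to infinity. This gives
$$\underline d(T_F)\ge n\underline d_\infty,\qquad\overline d(T_F)\ge n\overline d_\infty.\tag{3}$$
The case $F=\emptyset$ is (a).

• **Step (iii).** Suppose that a scheme with a Lipschitz decoder $g$ succeeds with positive probability. Then $\Pr(X^n\in A)>0$ for some set $A=g([-M,M]^\ell)$. Every translate of $A$ meets $O(2^{s\ell})$ dyadic cubes of side $2^{-s}$.

Fix $\eta>0$. By martingale convergence, $\Pr(X^n\in A\mid\xi_k,\,|k|\le N)$ tends almost surely to the indicator of $\{X^n\in A\}$. So there are a finite $F$ and a vector $x$ with $\Pr(T_F\in A-x)>1-\eta$. Conditioning on $[T_F]_1$ and on the indicator of this event gives
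$$\mathsf H([T_F]_{2^s})\le\ell s+\eta ns+O(1).$$
By (3), $\ell+\eta n\ge n\overline d_\infty$. Letting $\eta\to0$ proves (b).

• **Step (iv).** Let the absolutely continuous part have weight $\alpha>0$. Generate each $\xi_t$ using an independent coin that selects this part with probability $\alpha$. Given the coins, $S_k$ has a density, and so has RID one [3], unless none of its terms is selected. Thus $\underline d(S_k)\ge1-\bar\alpha^k$, and $d_\infty=1$.

Almost surely, all indices of some $K_j$ are selected. Condition on the first such $j$. Then $Z_j$ has a density and is independent of $X^n-Z_j$. Hence $X^n$ has a density.

If $f$ is linear and $\ell<n$, the Borel set $\{x:g(f(x))=x\}$ meets each line parallel to a fixed nonzero vector of $\ker f$ at most once. By Fubini's theorem it is Lebesgue null. Together with (a) and (b), this proves (c). ∎

## Appendix B: Proof of Theorem 2 and Its Consequences

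We first show that rational coefficients cannot exceed the saturation dimension. Lemma 1 is a version of the known dilate estimates [12]–[14]; we include a proof.

**Lemma 1.** *Let $V,V',V'',V_1,V_2,\dots$ be i.i.d. integer variables with finite entropy $H$, and let $\sigma=\mathsf H(V+V')-H$. For nonnegative integers $a_1,\dots,a_r$,*
$$\mathsf H\Bigl(\sum_ia_iV_i\Bigr)\le H+3\sigma\sum_ia_i.$$

*Proof:* Suppose that $C$ is a function of $A$ and also a function of $(V,V')$, and that $(A,V,V')$ determines $V''$. Submodularity gives $\mathsf H(C)+3H\le\mathsf H(A)+2H$.

Take $A=(V+V'',V'+V'')$ and $C=V-V'$. This gives $\mathsf H(V-V')\le H+2\sigma$, and then (E4) gives $\mathsf H(V-V'+V'')\le H+3\sigma$.

Next take $A=(V-V'+V'',\,aV-V'')$ and $C=(a+1)V-V'$. This gives
$$\mathsf H((a+1)V-V')\le\mathsf H(aV-V')+3\sigma.$$
By induction, $\mathsf H(aV-V')\le H+3a\sigma$. Now add the terms $a_iV_i$ to $-V'$ one at a time using (E4), and finally drop the independent term $-V'$. ∎

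**Lemma 2.** *If $Y=\sum_{i\le r}a_i\xi_i$ with nonnegative rational $a_i$, then $\underline d(Y)\le\underline d_\infty$ and $\overline d(Y)\le\overline d_\infty$.*

*Proof:* By scaling, assume that the $a_i$ are integers. Fix $J$. By telescoping, for each $s$ some $k\in\{1,2,4,\dots,2^{J-1}\}$ satisfies
$$\mathcal H_s(S_{2k})-\mathcal H_s(S_k)\le s/J+O(1).$$
Then $V=\lfloor2^sS_k\rfloor$ has $\sigma\le s/J+O(1)$.

Let $S_k^{(i)}$ be independent copies of $S_k$, and let $V_i=\lfloor2^sS_k^{(i)}\rfloor$. The sum $\sum a_iS_k^{(i)}$ contains a copy of $Y$ as an independent summand. After multiplication by $2^s$, it differs from $\sum a_iV_i$ by at most $\sum a_i$. Lemma 1 therefore gives
$$\mathcal H_s(Y)\le\mathcal H_s(S_{2^J})+\frac{3s}J\sum_ia_i+O(1).$$
Divide by $s$, and let $s$ and then $J$ tend to infinity. ∎

*Proof of Theorem 2:* We (i) choose the exponents, (ii) bound the tail of the product, and (iii) bound the entropy.

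• **Step (i).** Let $H_j$ be the product of the first $j$ factors of (1), with $H_0=1$, and let $Y^{(j)}$ be its output. Set $u_0=0$. Given $H_{j-1}$, Lemma 2 shows that every sufficiently large $s_j>u_{j-1}$ satisfies
$$\mathcal H_s(Y_0^{(j-1)})\le(\overline d_\infty+1/j)s\quad\text{for all }s\ge s_j.\tag{4}$$
Having chosen $s_j$, use Lemma 2 again to find an integer $u_j\ge s_j$ with
$$\mathcal H_{u_j}(Y_0^{(j-1)})\le(\underline d_\infty+1/j)u_j.\tag{5}$$

• **Step (ii).** The quantity $N(h)=\sum|h_k|^\gamma$ is subadditive, and it is submultiplicative under convolution. Hence $N(H)$ and all $N(H_j)$ are at most $\prod_{i\ge1}(1+2^{-\gamma i})<\infty$, and
$$N(H-H_j)\le N(H_j)\Bigl(\prod_{i>j}(1+2^{-\gamma s_i})-1\Bigr)\le C_\gamma2^{-\gamma s_{j+1}}.\tag{6}$$
In particular, $H$ is admissible. It is a nonzero entire function of $z^{-1}$ with infinitely many zeros, so it is not ARMA.

• **Step (iii).** For $s_j\le s<s_{j+1}$, write
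$$X_t=Y_t^{(j-1)}+2^{-s_j}Y_{t-1}^{(j-1)}+W_t.\tag{7}$$
By (6), $\mathbb E|2^sW_t|^\gamma\le C_\gamma\mathbb E|\xi|^\gamma$. Over $t\in[n]$, the first two terms are the image of $n+1$ samples of $Y^{(j-1)}$ under a matrix of norm at most $2$. By (E1)–(E3),
$$\mathcal H_s(X^n)\le(n+1)\mathcal H_s(Y_0^{(j-1)})+C,$$
where $C$ depends on neither $j$ nor $s$.

Now (4) gives $\overline d(X^n)\le(n+1)\overline d_\infty$. Since $s_j\le u_j<s_{j+1}$, (5) gives $\underline d(X^n)\le(n+1)\underline d_\infty$. Divide by $n$ and compare with Theorem 1(a). ∎

*Proof of Corollary 1:* We always have $\underline d(S_2)\ge d(\xi)$. If $\overline d(S_2)=d(\xi)$, then (E4) gives
$$\mathcal H_s(S_k)\le\mathcal H_s(\xi)+(k-1)\bigl(\mathcal H_s(S_2)-\mathcal H_s(\xi)\bigr)=d(\xi)s+o(s).$$
So $d_\infty=d(\xi)$, and Theorem 2 supplies the filter. Otherwise, Theorem 1 gives $\overline d_B\ge\overline d(S_2)>d(\xi)$ for every admissible non-ARMA filter.

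For the IDR, fix $m$ and choose $L$ with $m^\gamma\sum_{|k|>L}|h_k|^\gamma\le1$. For $t\in[n]$, let
$$W_t=X_t-\sum_{k=1-L}^{n+L}h_{t-k}[\xi_k]_m.$$
Then $\mathbb E|mW_t|^\gamma\le N(h)+\mathbb E|\xi|^\gamma$. Applying the bound behind (E3) to each coordinate gives $\mathsf H([X^n]_m)\le(n+2L)\mathsf H([\xi]_m)+Cn$, with $C$ independent of $m$ and $n$. Hence $\overline d_I\le d(\xi)$. ∎

*Proof of Proposition 1:* The set $\mathcal D=\mathbb Z\cap\bigcup_{j\ge1}[j^2,j^2+2Dj]$ has density $D$. Put
$$\xi=\nu\sum_{i\in\mathcal D}b_i2^{-i},$$
with independent fair bits $b_i$ and an independent $\nu\sim\mathrm{Bern}(d_0/D)$.

The set $\mathcal D\cap[s]$ is a union of $O(\sqrt s)$ runs. In a sum of $M$ points of the support of $\xi$, a run of length $l$ contributes one of at most $M2^l$ values. The digits beyond $s$ contribute at most $M2^{-s}$. Therefore the support of any fixed nonnegative rational combination of samples meets at most $2^{Ds+o(s)}$ dyadic intervals of length $2^{-s}$.

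Conversely, one summand with $\nu=1$ already has RID $D$. Conditioning on the $k$ variables $\nu$ gives $d(S_k)=D\bigl(1-(1-d_0/D)^k\bigr)$. Thus $d(\xi)=d_0$ and $d_\infty=D$.

In Theorem 2, take $s_j$ so large that the support of $Y_0^{(j-1)}$ meets at most $2^{(D+1/j)s}$ dyadic intervals for every $s\ge s_j$. In (7) we now have $|W_t|\le C2^{-s}$. So the compact support $B$ of $X^n$ has upper box dimension at most $(n+1)D$.

By [20], if $A$ and $B$ are compact and the Hausdorff dimension of $A$ exceeds the upper box dimension of $B$, then a Lipschitz map sends a compact subset of $A$ onto $B$. Take $A=[0,1]^\ell$ with $\ell=\lfloor(n+1)D\rfloor+1$. A Lipschitz extension of this map is a decoder, and a Borel right inverse is an encoder. Hence $R(\epsilon)\le D$, and Theorem 1(b) gives equality. ∎

## Appendix C: Proof of Theorem 3

For scalar $Y$, let $\delta_s(Y)=1-\mathcal H_{s+1}(Y)+\mathcal H_s(Y)$. If $B$ is an independent fair bit, then $U+B$ has the law of $2U$. Therefore
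$$\delta_s(Y)=\mathsf I(B;2^{s+1}Y+U+B)\in[0,1].$$
In particular, $\mathcal H_s(Y)$ is nondecreasing in $s$, and adding an independent variable to $Y$ cannot increase $\delta_s$.

**Lemma 3.** *For each $\eta>0$ there are positive integers $b,N$ such that $\delta_s(2^{-s-b}S_N)\le\eta$ for all $s$.*

*Proof:* This mutual information is at most the total variation distance between $Q=2^{1-b}S_N+U$ and $Q+1$. Choose $M$ such that $\xi$, conditioned on $|\xi|\le M$, has variance $v>0$.

First use $N_0=L4^{b-1}$ summands with this conditional law. As $b\to\infty$, the central limit theorem shows that the density of the centered $Q$ converges pointwise to that of a centered $\mathcal N(0,Lv)+U$. By Scheffé's lemma, it converges in total variation. Choosing $L$ and then $b$ large makes the distance between $Q$ and $Q+1$ at most $\eta/2$.

Now take $N$ so large that, with probability at least $1-\eta/2$, at least $N_0$ of $N$ unconditioned summands lie in $[-M,M]$. Conditioning on which summands do so proves the claim. ∎

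We (i) reduce the theorem to a scalar construction, (ii) build a series of the required lower RID, and (iii) show that its tails have the same lower RID.

• **Step (i).** Let $a\ne0$ be supported on $p+1$ consecutive indices, with nonzero end entries. For a stationary process $V$, a block of $n+p$ samples is in linear bijection with $n$ samples of $a*V$ together with $p$ samples of $V$. Hence
$$|\mathcal H_s((a*V)^n)-\mathcal H_s(V^n)|\le ps+O(1).$$
For an ARMA filter, apply this to both sides of $a*X=(a*h)*\xi$. Here $a*h\ne0$, because $h_k\to0$ at both ends and no nonzero two-sided solution of a linear recurrence does so. We obtain $\underline d_B=\underline d(\xi)$, as in [1].

By Theorems 1 and 2, it remains to realize each $\beta\in(\underline d_\infty,1]$. It suffices to find $c_l>0$ with $\sum c_l^\gamma<\infty$ such that $\sum_{l\ge r}c_l\xi_l$ has lower RID $\beta$ for every $r\ge1$.

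Indeed, put $h_{2^l}=c_l$ and let all other coefficients vanish. The growing gaps show that $h$ is not ARMA. If $2^{r-1}\ge n$, the taps with $l\ge r$ contribute to $X^n$ a vector of $n$ independent copies of a tail. This vector is independent of the other contributions. So $\underline d(X^n)\ge n\beta$, while subadditivity gives $\underline d(X^n)\le n\underline d(X_0)=n\beta$.

For $\beta=1$, list each number $2^{-i}$ exactly $i$ times. By Lemma 3, $\delta_s\to0$ for every tail, so every tail has RID one.

• **Step (ii).** Let $\underline d_\infty<\beta<1$, and take $b,N$ from Lemma 3 with $\eta=1-\beta$. For a set $A$ of nonnegative integers, put
$$Z_A=\sum_{i\in A}2^{-i}W_i,$$
where the $W_i$ are independent copies of $S_N$. Then
$$\mathcal H_{s+1}(Z_A)-\mathcal H_s(Z_A)\ge\beta\quad\text{whenever }s+b\in A.\tag{8}$$

Intervals below are intervals of integers. Start from $A_0=\emptyset$ and $a_1=0$, and define
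$$e_j=(j+1)(a_j+b)-b,\qquad A_j=A_{j-1}\cup[a_j+b,\,e_j+b),$$
$$a_{j+1}=\min\{s\ge e_j:\mathcal H_s(Z_{A_j})\le\beta s\}.$$
The minimum exists by Lemma 2, and $a_j\to\infty$. Let $A=\bigcup_jA_j$.

We claim that $\mathcal H_s(Z_{A_j})\ge\beta s-1$ for $a_j\le s\le a_{j+1}$. At $s=a_j$, this follows by induction and (E4). It continues up to $s=e_j$ by (8). For $e_j\le s<a_{j+1}$, it follows from the minimality of $a_{j+1}$. If $a_{j+1}>e_j$, monotonicity in $s$ gives the bound $\beta(a_{j+1}-1)$ at the last point. This proves the claim, and so $\mathcal H_s(Z_A)\ge\beta s-1$ for all $s$.

At $s=a_{j+1}$, the remainder $Z_A-Z_{A_j}$ involves only indices $i\ge s$. By (E2) and (E3), $\mathcal H_s(Z_A)\le\beta s+C$, with $C$ independent of $j$. Hence $\underline d(Z_A)=\beta$.

• **Step (iii).** Fix $r$, and take $j$ with $a:=a_j+b>r$. The set $A$ contains $[a,(j+1)a)$. Put $\phi_s(q)=\mathcal H_s(Z_{[0,qa)})$. By telescoping, some $q=q(s)\in[j]$ satisfies $\phi_s(q+1)-\phi_s(q)\le s/j+O(1)$.

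Let $I=[a,(q+1)a)$. Then $Z_I$ has the law of $2^{-a}Z_{[0,qa)}$, so $\mathcal H_s(Z_I)=\phi_s(q)+O(1)$. By (E4),
$$\begin{aligned}\mathcal H_s(Z_A)-\mathcal H_s(Z_{A\setminus[0,r]})&\le\mathcal H_s(Z_I+Z_{A\cap[0,r]})-\mathcal H_s(Z_I)\\&\le\phi_s(q+1)-\phi_s(q)+O(1)\\&\le s/j+O(1).\end{aligned}$$
Since $j$ can be arbitrarily large, $\underline d(Z_{A\setminus[0,r]})=\beta$.

Finally, let $(c_l)$ list the numbers $2^{-i}$, $i\in A$, in decreasing order, each $N$ times. Each tail of $\sum c_l\xi_l$ has entropy between that of some $Z_{A\setminus[0,r]}$ and that of $Z_A$. Step (i) completes the proof. ∎

## Appendix D: Proof of Theorem 4

We (i) reduce the problem to a Cauchy matrix, (ii) construct a logarithmic potential with maximum $c_*$ on $[0,1]$, and (iii) discretize it. We then (iv) prove the converse, (v) find approximate linear relations among the samples, and (vi) turn them into a scheme.

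• **Step (i).** Let $(1-w)^{-\kappa}=\sum h_kw^k$ and $(1-w)^\kappa=\sum\pi_kw^k$. Then
$$(k+1)h_{k+1}=(k+\kappa)h_k,\qquad(k+1)\pi_{k+1}=(k-\kappa)\pi_k,$$
and $|h_k|\asymp(k+1)^{\kappa-1}$, $|\pi_k|\asymp(k+1)^{-\kappa-1}$. Induction on $t$ using these recurrences gives
$$\sum_{j=0}^{t-1}\pi_jh_{M-j}=-\frac{t\pi_t\,(M-t+1)h_{M-t+1}}{\kappa M},\qquad1\le t\le M.$$
Put $Y_x=\sum_{j=0}^{x-1}\pi_jX_{x-j}$ for $x\in[n]$. It follows that
$$Y_x=\xi_x+\sum_{y\le0}\frac{p_xq_y}{x-y}\,\xi_y,\qquad p_x=-\frac{x\pi_x}\kappa,\quad q_y=(1-y)h_{1-y}.\tag{9}$$
The map $X^n\mapsto Y^n$ and its inverse have norms at most polynomial in $n$. The same holds for $|p_x|^{\pm1}$ and $|q_y|^{\pm1}$ when $|y|=O(n)$.

• **Step (ii).** Let $b=\bar\alpha^2/(1-\bar\alpha^2)$ and $u(z)=\sqrt{(z+b)/(1+b)}$. Thus $u(-b)=0$, $u(0)=\bar\alpha$ and $u(1)=1$. On the upper half-plane, with principal branches, define
$$\Phi(z)=\ln\frac{u+\bar\alpha}{u-\bar\alpha}-\bar\alpha\ln\frac{u+1}{u-1}.$$
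This function has only logarithmic boundary singularities, and it is $O(|z|^{-3/2})$ at infinity. It therefore lies in the Hardy space $H^2$, and
$$\Phi(z)=\int\frac{\rho(t)\,dt}{t-z},\qquad\rho(t)=\frac1\pi\operatorname{Im}\Phi(t+i0).$$
The boundary values are
$$\rho(t)=\begin{cases}0,&t>1,\\ \bar\alpha,&0<t<1,\\-\alpha,&-b<t<0,\\-\frac2\pi\bigl(\arctan(\bar\alpha v)-\bar\alpha\arctan v\bigr),&t<-b,\end{cases}$$
where $v=1/|u(t)|$. The expression in parentheses increases strictly from $0$ to $\alpha\pi/2$ as $v$ goes from $0$ to $\infty$. Hence $-\alpha<\rho<0$ on $(-\infty,-b)$. The decay of $\Phi$ gives $\rho(t)=O(|t|^{-3/2})$ and $\int\rho=0$.

The potential $\Psi(x)=-\int\ln|x-t|\,\rho(t)\,dt$ is continuous and vanishes at infinity. Away from $0$ and $1$, it satisfies $\Psi'=\operatorname{Re}\Phi$. Since $u$ is imaginary on $(-\infty,-b)$, we have $\Psi=0$ there. On $(-b,0)$,
$$\Psi'=2\operatorname{artanh}(u/\bar\alpha)-2\bar\alpha\operatorname{artanh}u>0.$$
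On $[-b,1]$, differentiation and the value at $-b$ verify that
$$\Psi(x)=x\ln\left|\frac{u+\bar\alpha}{u-\bar\alpha}\right|+(1-x)\,\bar\alpha\ln\frac{1+u}{1-u}.$$
On $(0,1)$, the derivative $2\operatorname{artanh}(\bar\alpha/u)-2\bar\alpha\operatorname{artanh}u$ decreases from $+\infty$ to $-\infty$. At its zero $x_0$, the two terms have a common value $c_0$, and the last display gives $\Psi(x_0)=c_0$. Moreover, $\tanh(c_0/2)=\bar\alpha/u$ and $\tanh(c_0/(2\bar\alpha))=u$. So $c_0=c_*$ by (2). In summary,
$$\Psi=0\text{ on }(-\infty,-b],\qquad\Psi\ge0\text{ on }[-b,0],\qquad\max_{[0,1]}\Psi=\Psi(x_0)=c_*.\tag{10}$$

• **Step (iii).** Fix $\varepsilon>0$. For large $L$, form $\rho_L$ by spreading the mass of $\rho$ on $(-\infty,-L]$ uniformly over $[-2L,-L]$. We still have $-\alpha<\rho_L<0$ on $(-2L,-b)$.

The difference $\rho-\rho_L$ has integral zero and is bounded by $C|t|^{-3/2}\mathbf 1_{t\le-L}$. Rescaling $t$ by $L$ shows that its potential is $O(L^{-1/2})$ uniformly. Fix $L$ so that the potential $\Psi_L$ of $\rho_L$ satisfies $|\Psi_L-\Psi|\le\varepsilon$.

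Say that sets $E_n\subset\mathbb Z\cap[-2Ln,n]$ have *profile* $\varphi$ if $n^{-1}\sum_{e\in E_n}\delta_{e/n}$ converges weakly to $\varphi(t)\,dt$. In that case, uniformly over integers $x\in[-2Ln,n]$,
$$\frac1n\sum_{e\in E_n\setminus\{x\}}\ln\frac{|x-e|}n=\int\ln|x/n-t|\,\varphi(t)\,dt+o(1).\tag{11}$$
For the kernel $\ln\max(|\cdot|,\theta)$, this follows from weak convergence and equicontinuity. Removing the truncation changes each side by $O(\theta)$, because the points are distinct integers.

Fix a realization of $\nu$ that obeys the strong law in both time directions. Put
$$\mathcal R_n=\{x\in[n]:\nu_x=0\},\qquad\mathcal C=\{y\le0:\nu_y=1\}.$$
The sets $\mathcal R_n$ have profile $\bar\alpha\mathbf 1_{[0,1]}$. For large $n$, choose $\mathcal C_n\subset\mathcal C\cap[-2Ln,0]$ with profile $|\rho_L|\mathbf 1_{t<0}$, such that
$$\mathcal C_n\supset\mathcal C\cap[-bn,0],\qquad|\mathcal C_n|=|\mathcal R_n|.$$
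To do so, keep the required number of points over each cell of a slowly refined partition of $[-2L,-b]$, and then adjust $o(n)$ of these points. There is room because $0<|\rho_L|<\alpha$ there and $\int\rho_L=0$.

• **Step (iv).** Let $A$ and $B$ be the monic polynomials with root sets $\mathcal R_n$ and $\mathcal C_n$. The Cauchy matrix $[1/(x-y)]_{x\in\mathcal R_n,\,y\in\mathcal C_n}$ is invertible, and by [18] the entries of its inverse have moduli
$$\left|\frac{A(y)B(x)}{(x-y)A'(x)B'(y)}\right|.$$
By (11) and (10), each of these is
$$\exp\bigl(n\Psi_L(x/n)-n\Psi_L(y/n)+o(n)\bigr)\le e^{n(c_*+2\varepsilon)+o(n)}.$$

In (9), keep the $n$ Gaussian inputs indexed by $([n]\setminus\mathcal R_n)\cup\mathcal C_n$. Their coefficient matrix is block triangular. Its diagonal blocks are an identity and the Cauchy matrix scaled by $p_x$ and $q_y$. By Step (i), for large $n$ the vector $X^n$ is, given $\nu$, Gaussian with covariance at least $\tau^2I$, where $\tau=e^{-n(c_*+3\varepsilon)}$.

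Thus, given $\nu$, we can write $X^n=X'+\tau G$ with $G$ an independent standard Gaussian vector. If $f_n$ has at most $n-1$ rows, choose a unit vector $w\in\ker f_n$. Then $\langle G,w\rangle$ is independent of $(X',f_n(X^n))$. Hence the conditional probability that the decoding error in direction $w$ is at most $e^{-cn}$ is at most $e^{-cn}/\tau$.

If $c>c_*$, take $3\varepsilon<c-c_*$. Dominated convergence over $\nu$ proves (b).

• **Step (v).** For small $\eta>0$, let $J_n=\{x\in\mathcal R_n:|x/n-x_0|\le\eta\}$, so that $|J_n|\sim2\bar\alpha\eta n$. Remove the roots in $J_n$ from $A$, and the $|J_n|$ leftmost roots from $B$. The resulting monic polynomials $A_1$ and $B_1$ have equal degree. For small $\eta$, $B_1$ still vanishes on $\mathcal C\cap[-bn,0]$.

This changes the signed profile $\rho_L$ by a function bounded by one, with $L^1$ norm $4\bar\alpha\eta$. Fix $\eta$ so small that the new potential is at least $c_*-2\varepsilon$ on $[x_0-\eta,x_0+\eta]$ and at most $2\varepsilon$ on $[-2L,-b]$. For $x\in J_n$, partial fractions in $y$ give
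$$F_x(y):=\frac{A_1(x)}{B_1(x)}\,\frac{B_1(y)}{A_1(y)}\,\frac1{x-y}=\frac1{x-y}+\sum_{x'\in\mathcal R_n\setminus J_n}\frac{\lambda_{x,x'}}{x'-y}.$$

By (11), $|A_1(x)/B_1(x)|\le e^{-n(c_*-2\varepsilon)+o(n)}$. For $y\in\mathcal C$, the ratio $|B_1(y)/A_1(y)|$ is bounded as follows:

- It is zero if $y\ge-bn$.
- It is at most $e^{2\varepsilon n+o(n)}$ if $-2Ln\le y<-bn$, by (11).
- It is at most one if $y<-2Ln$, since each root of $B_1$ is then closer to $y$ than each root of $A_1$.

So $|F_x(y)|\le e^{-n(c_*-5\varepsilon)}/(x-y)$ on $\mathcal C$ for large $n$. By (9),
$$\frac{Y_x}{p_x}+\sum_{x'\in\mathcal R_n\setminus J_n}\lambda_{x,x'}\frac{Y_{x'}}{p_{x'}}=\sum_{y\in\mathcal C}F_x(y)\,q_yG_y.\tag{12}$$
Since $|q_y|/(x-y)\le|h_{1-y}|$, the right side has conditional variance at most $\|h\|_2^2\,e^{-2n(c_*-5\varepsilon)}$.

Setting the left sides of (12) to zero defines a subspace of codimension $|J_n|$. We can move $Y^n$ into it by subtracting from each $Y_x$, $x\in J_n$, the right side of (12) multiplied by $p_x$. The subspace is determined by $\mathcal R_n$ and $\mathcal C_n$, so there are only $2^{O(n)}$ possibilities.

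Given $c<c_*$, take $\varepsilon$ with $c':=c_*-6\varepsilon>c$. Returning to $X^n$, we obtain a deterministic family $\mathcal V_n$ of $2^{O(n)}$ subspaces, each of codimension at least $\bar\alpha\eta n$, such that
$$\Pr\Bigl(\operatorname{dist}\bigl(X^n,\textstyle\bigcup\mathcal V_n\bigr)\le e^{-c'n}\Bigr)\to1.\tag{13}$$

• **Step (vi).** We finish with a standard random projection argument. Let $M$ be an independent standard Gaussian matrix with $\ell=n-\lfloor\bar\alpha\eta n/2\rfloor$ rows and $n$ columns. Decode by choosing $\hat x\in\bigcup\mathcal V_n$ to minimize $\|M\hat x-MX^n\|$. Least squares on each subspace makes this a Borel rule.

Fix $X^n=x$ and $V\in\mathcal V_n$. The space $V+\mathbb Rx$ has a dimension $k$ with $\ell-k+1\ge\bar\alpha\eta n/2$. In an orthonormal basis of this space, $M$ is an $\ell\times k$ standard Gaussian matrix. If its least singular value is below $n^{-2}$, then some column lies within $1/n$ of the span of the others. This has probability at most $n\cdot n^{-(\ell-k+1)}$.

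A union bound over $\mathcal V_n$ shows that, with probability tending to one, all these least singular values are at least $n^{-2}$. Also, $\|M\|\le n^2$ with probability tending to one. On these events and the event in (13),
$$\|\hat x-x\|\le n^2\|M(\hat x-x)\|\le n^4e^{-c'n}\le e^{-cn}$$
for large $n$. Averaging over $M$ yields deterministic encoders with $P_n\to1$. Since $\ell/n\to1-\bar\alpha\eta/2<1$, this proves (a). ∎
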